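# Iteratively Admissible Equilibria in Infinite Win/Lose Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated admissibility has been proposed as an alternative to Nash equilibrium for games of infinite duration. We prove that in turn-based win/lose games the two can be required together. Consider a game of perfect information on a countable graph, with finitely many players and Borel objectives. For every $n$, it has a pure subgame-perfect equilibrium that survives $n$ rounds of elimination of weakly dominated strategies in every subgame. The same holds at every countable transfinite stage at which some profile survives in all subgames. On finite graphs with $\omega$-regular objectives, a finite-memory equilibrium survives all rounds. For Muller objectives given by circuits, constrained existence and LTL model checking for such equilibria are PSPACE-complete. We also show that the winning coalition problem for iterated admissibility with Büchi objectives, previously placed in $\mathrm{NP}\cap\mathrm{coNP}$, is in P.

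## 1 Introduction

A system whose components pursue different specifications can be modelled as a multiplayer game on a graph. There are two main accounts of rational behaviour in such a game. In an *equilibrium*, nobody gains by changing strategy alone. Under *iterated admissibility*, the players discard their weakly dominated strategies, then those that have become dominated, and so on. Compatibility of the two principles is a classical theme for finite games: it is behind Selten's perfect equilibria [15] and is among the requirements of Kohlberg and Mertens [11].

For infinite win/lose games, each principle has its own existence theorem. Ummels [17] proved that subgame-perfect equilibria exist for Borel objectives. Berwanger [2] proved that iteratively admissible strategies exist for $\omega$-regular objectives. Brenguier, Raskin and Sassolas [5] then characterized the outcomes of these strategies, settled the complexity of the main decision problems, and advocated admissibility as an alternative to equilibrium. None of these results says whether one profile can satisfy both principles.

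| state | $a$ | $b$ | $x$ | $x_0,x_1$ | $t$ |
|---|---|---|---|---|---|
| owner | 1 | 2 | 2 | 1 | 1 |
| successors | $b,x$ | $a,t$ | $x_0,x_1$ | $a$ | $t$ |

*Figure 1. Play starts in $a$. Player 1 wants to reach $t$. Player 2 wants to visit $b$ infinitely often.*

Figure 1 shows the difficulty. The admissible strategies of player 2 never go to $t$. Those of player 1 always leave open some sequence of choices by player 2 that leads to $b$. Nothing more is eliminated afterwards. The run $(a\,x\,x_0)^\omega$ is an outcome of admissible strategies, since player 1 may be waiting for $x_1$. It is also the outcome of a subgame-perfect equilibrium, in which player 1 never goes to $b$.

Yet no equilibrium in admissible strategies has this outcome. Against any fixed admissible strategy, player 2 can steer the play to $b$ again and again, although no single strategy of hers beats them all. So the game that remains after elimination is not determined, and the punishments from which equilibria are usually built need not exist. Admissibility constrains what a player would do off the path, and the others can exploit this infinitely often.

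We show that an equilibrium nevertheless survives. Games are turn-based, with perfect information and finitely many players, and strategies are pure.

- With Borel objectives on a countable graph, for every $n$ some subgame-perfect equilibrium survives $n$ rounds in every subgame. At a countable transfinite stage, an equilibrium survives in all subgames as soon as any profile does (Theorem 3.1).
- On a finite graph with $\omega$-regular or prefix-independent Borel objectives, an equilibrium survives all rounds. In the $\omega$-regular case, a finite-memory one can be computed (Theorem 4.1).
- For Muller objectives given by circuits, the two decision problems of [5] remain PSPACE-complete when the profile must also be a subgame-perfect equilibrium (Theorem 4.2).
- For Büchi objectives, the original winning coalition problem is in P (Theorem 4.3). The algorithm of [5] needs an oracle for parity games.

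In particular, a property certified by model checking under admissibility always holds in some subgame-perfect equilibrium. The restriction to win/lose objectives is necessary: with three payoffs, existence fails after one round.

**Related work.** Theorem 3.1 contains the existence theorem of [17] for countable graphs. Other existence results cover semicontinuous payoffs [9] and stationary randomized strategies for restricted objectives [1]. Algorithms for subgame-perfect equilibria are studied in [6, 7]. These works do not require undominated strategies. Assume-admissible synthesis [4] looks for admissible profiles in which everybody wins, and these need not exist.

We use Berwanger's description of admissible strategies by values (Lemma 2.1) and the description of outcomes by "Help!"-states from [5] (Lemma 4.4). Both are reproved in the form we need. Lemma 3.4 adapts Ummels's construction, with auxiliary objectives in the spirit of the objectives $\Omega^n_i$ of [5]. Sources for the algorithmic techniques are given where they are used.

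**Organization of the paper.** Section 2 fixes the setting. Section 3 proves the existence theorem. Section 4 treats finite graphs and algorithms. Section 5 gives the example with three payoffs.

## 2 Definitions

### 2.1 Multiplayer games

A *game* consists of a finite set $P$ of players, a countable directed graph $(V,E)$ without dead ends, a partition $V=\biguplus_{i\in P}V_i$, and objectives $W_i\subseteq V^\omega$. It is *finite* if $V$ is.

A *history* is a nonempty finite path, and it belongs to the owner of its last state. A *run* is an infinite path. A *move* is a pair $(h,g)$ of histories where $g$ extends $h$ by one state. A run *from* $h$ is a run with prefix $h$. When we speak of the moves or histories of such a run, we mean those from $h$ on.

A *strategy* $\sigma_i$ selects a move $(h,\sigma_i(h))$ at each history of $i$. A *profile* $\sigma$ has one strategy per player and is viewed as a function on all histories. A move $(h,g)$ with $g\ne\sigma(h)$ is a *deviation* from $\sigma$. A path *follows* $\sigma_i$ if $i$ does not deviate on it. The run from $h$ without deviations is $\mathrm{Out}_h(\sigma)$. Player $i$ *wins at $h$ under $\sigma$* if this run is in $W_i$, and otherwise *loses* there.

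A profile $\sigma$ is a *subgame-perfect equilibrium* (SPE) if, whenever $i$ loses at $h$ under $\sigma$, no run from $h$ in $W_i$ follows the strategies $\sigma_{-i}$ of the other players.

### 2.2 Winning conditions

An objective is *prefix-independent* if membership is unaffected by adding or removing a finite prefix. A *Büchi* objective requires infinitely many visits to a set $F_i$. A *Muller* objective is a condition on the set of states visited infinitely often, always given here by a Boolean circuit.

Two-player zero-sum games with Borel objectives are determined [13]. Deciding the winner of a finite two-player zero-sum Muller game is PSPACE-complete [10].

### 2.3 Admissibility

Let $S=\prod_iS_i$ be a set of profiles. A strategy $\sigma_i'$ *dominates* $\sigma_i$ at $h$ with respect to $S$ if it wins at $h$ against every member of $S_{-i}$ against which $\sigma_i$ does, and against at least one more.

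Let $S^0(h)$ be the set of all profiles. Let $S_i^{\alpha+1}(h)$ consist of the members of $S_i^\alpha(h)$ that no member of $S_i^\alpha(h)$ dominates at $h$ with respect to $S^\alpha(h)$. At limit ordinals take intersections. The profiles that survive $\alpha$ rounds in every subgame form the set
$$\Sigma^\alpha=\bigcap_h S^\alpha(h).$$
If $S^{\alpha+1}(h)=S^\alpha(h)$ for all $h$, we write $S^*(h)$ and $\Sigma^*$ for the sets at stage $\alpha$. An *admissible equilibrium* is an SPE in $\Sigma^*$. It is an equilibrium of the original game, so deviations to eliminated strategies must be unprofitable too.

### 2.4 Decision problems

The input includes a finite game and a state $s$. The *winning coalition problem* [5] asks, for given $P_+,P_-\subseteq P$, whether some profile in $S^*(s)$ makes all of $P_+$ win and all of $P_-$ lose at $s$. The *model-checking problem* asks whether the outcomes from $s$ of all these profiles satisfy a given LTL formula. The *equilibrium versions* of the two problems range over admissible equilibria instead.

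### 2.5 Values

Let $O^\alpha(h)=\{\mathrm{Out}_h(\sigma):\sigma\in S^\alpha(h)\}$. A run from $h$ is in this set exactly when, for each $j$, it follows some member of $S^\alpha_j(h)$. The histories of these runs are called *$\alpha$-reachable* from $h$.

The *value* $\mathrm{Val}^\alpha_i(h)$ is $-1$ if $O^\alpha(h)\cap W_i=\emptyset$. Otherwise it is $1$ if some $\sigma_i\in S^\alpha_i(h)$ is such that all runs of $O^\alpha(h)$ following $\sigma_i$ are in $W_i$; we say that $\sigma_i$ *certifies* the value. In the remaining case the value is $0$.

A strategy $\sigma_i$ is *$\alpha$-optimal at $h$* if it satisfies two conditions.

- **(hope)** If $\mathrm{Val}^\alpha_i(h)\ge0$, some run of $O^\alpha(h)\cap W_i$ follows $\sigma_i$.
- **(win)** If $\mathrm{Val}^\alpha_i(h)=1$, every run of $O^\alpha(h)$ that follows $\sigma_i$ is in $W_i$.

The *shift* $\sigma_i[g\leftarrow\tau_i]$ plays $\tau_i$ at $g$ and its extensions, and $\sigma_i$ elsewhere.

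**Lemma 2.1** (after [2]). *The following hold for every ordinal $\alpha$.*

(a) *$\sigma_i\in S_i^\alpha(h)$ if and only if, for all $m<\alpha$, $\sigma_i$ is $m$-optimal at every history that is $m$-reachable from $h$ by a path following $\sigma_i$.*

(b) *Let $g$ be $\alpha$-reachable from $h$. If the path to $g$ follows $\sigma_i\in S_i^\alpha(h)$, then $\sigma_i\in S_i^\alpha(g)$, and $\sigma_i[g\leftarrow\tau_i]\in S_i^\alpha(h)$ for all $\tau_i\in S_i^\alpha(g)$. Consequently, $O^\alpha(g)$ is the set of runs of $O^\alpha(h)$ through $g$.*

*Proof.* We use induction on $\alpha$. Part (a) is immediate at $0$ and at limits.

*Part (b), given (a) at $\alpha$ and (b) below $\alpha$.* For $m<\alpha$, an extension of $g$ is $m$-reachable from $g$ exactly when it is $m$-reachable from $h$. So $\sigma_i\in S_i^\alpha(g)$, and optimality of the shift needs checking only at histories $g'$ between $h$ and $g$. A run given by (hope) for $\sigma_i$ at $g'$ either avoids $g$, or shows that $\mathrm{Val}_i^m(g)\ge0$. In the second case $\tau_i$ supplies a replacement. If $\mathrm{Val}_i^m(g')=1$, then $\sigma_i$ certifies value $1$ at $g$, so (win) for $\tau_i$ covers the runs through $g$.

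*Part (a) at $\alpha+1$.* Let $\sigma_i\in S_i^\alpha(h)$. Suppose it is not $\alpha$-optimal at some $g$ that is $\alpha$-reachable by a path following it. By the definition of the value, some $\tau_i\in S_i^\alpha(g)$ dominates it at $g$. By (b), the members of $S^\alpha_{-i}(h)$ that lead to $g$ behave from $g$ on exactly as the members of $S^\alpha_{-i}(g)$ do. Hence $\sigma_i[g\leftarrow\tau_i]\in S^\alpha_i(h)$ dominates $\sigma_i$ at $h$.

Conversely, suppose $\sigma_i$ is optimal at all such histories. Let $\sigma_i'\in S_i^\alpha(h)$ win against a member of $S^\alpha_{-i}(h)$ against which $\sigma_i$ loses. The two outcomes part at a history $g$ of $i$, whose value must be $0$. So some $\rho\in O^\alpha(g)\cap W_i$ follows $\sigma_i$, and some $\rho'\in O^\alpha(g)\setminus W_i$ follows $\sigma_i'$. For each $j\neq i$, take a member of $S_j^\alpha(h)$ that $\rho$ follows, and shift it at $\sigma_i'(g)$ to a member of $S_j^\alpha(\sigma_i'(g))$ that $\rho'$ follows. Against the resulting member of $S_{-i}^\alpha(h)$, $\sigma_i$ wins and $\sigma_i'$ loses. Thus $\sigma_i$ is undominated. ∎

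It follows that $\sigma\in\Sigma^\alpha$ exactly when every $\sigma_i$ is $m$-optimal at every history, for all $m<\alpha$. We use this, and the last sentence of (b), without further mention.

## 3 Borel objectives

This section proves our main result.

**Theorem 3.1.** *Consider a game with Borel objectives. For every finite $n$, the set $\Sigma^n$ contains an SPE. For every countable ordinal $\alpha$, the set $\Sigma^\alpha$ contains an SPE if it is nonempty.*

Condition (win) can be met by copying a surviving profile on part of the game. The difficulty is (hope): every player must keep a winning run open, and others may profit from this. We will open such runs after deviations that cannot profit their author, because he was winning already or because the move has been ruled out. Most of the work goes into finding a profile that offers enough of these deviations.

### 3.1 Anchored strategies

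Fix $\alpha$ and $p\in\Sigma^\alpha$. A history $h$ is *secure* for $i$ if $\mathrm{Val}^m_i(h)=1$ for some $m<\alpha$. A strategy of $i$ is *anchored* if it agrees with $p_i$ at those histories of $i$ that are secure for $i$.

**Lemma 3.2.** *Let $\sigma_i$ be anchored.*

(a) *If $m<\alpha$ and $\mathrm{Val}_i^m(h)=1$, a run of $O^m(h)$ follows $\sigma_i$ if and only if it follows $p_i$. So $\sigma_i$ satisfies (win) everywhere, for all $m<\alpha$.*

(b) *If $\sigma_{-i}\in\Sigma^\alpha_{-i}$ and $\rho=\mathrm{Out}_h(\sigma)\in W_i$, then $\rho\in O^\alpha(h)$.*

*Proof.* (a) If the run follows $p_i$ up to $g$, then $p_i$ certifies value $1$ at $g$. So $g$ is secure and the two strategies agree there. Conclude by induction along the run.

(b) Let $\tau_i$ play along $\rho$ at the histories of $\rho$, and as $p_i$ elsewhere. It is anchored. We show by induction on $m\le\alpha$ that $\tau_i\in S_i^m(h)$, and hence that $\rho\in O^m(h)$. For the step from $m$ to $m+1$, (win) holds by (a). Condition (hope) holds on $\rho$ thanks to $\rho$ itself, and off $\rho$ thanks to $p_i$. ∎

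We also need a version of Berwanger's nonemptiness result that is uniform over subgames.

**Lemma 3.3.** *$\Sigma^n\ne\emptyset$ for every finite $n$.*

*Proof.* Let $p\in\Sigma^n$ and take $\alpha=n$. For each $i$ we build $q_i\in\Sigma_i^{n+1}$. Well-order the strategies and the runs, and give each history $h$ the first of the following types that applies.

1. $h$ is secure for $i$. Then $q_i$ plays as $p_i$.
2. $\mathrm{Val}^n_i(h)=1$. Then $q_i$ plays as the least strategy $\tau_h$ certifying this value.
3. $\mathrm{Val}^0_i(h)\ge0$. Let $m_h\le n$ be greatest with $O^{m_h}(h)\cap W_i\neq\emptyset$, and let $\rho_h$ be the least run of this set. Then $q_i$ moves along $\rho_h$.

Elsewhere $q_i$ is arbitrary.

We claim that at a history $h$ of type 1 or 2, runs of $O^n(h)$ following $q_i$ exist and are all in $W_i$. For type 1 this is Lemma 3.2(a). For type 2, consider a run following $q_i$ that is either in $O^n(h)$ or equal to $\mathrm{Out}_h(q_i,p_{-i})$. If one of its histories $g$ has type 2, the next history $g'$ is $n$-reachable from $g$, and $\tau_g$ certifies value $1$ there. So $g'$ has type 1, or it has type 2 and $\tau_{g'}\le\tau_g$. Hence the run reaches type 1, or follows $\tau_g$ from some $g$ on. In both cases it lies in $O^n(h)\cap W_i$.

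From a history $h$ of type 3, move repeatedly from the current history $g$ one step along $\rho_g$. While the type remains 3, $m_g$ does not decrease, and while $m_g$ is constant, $\rho_g$ does not increase. So the path reaches type 1 or 2, or eventually coincides with some $\rho_g$. Either way we obtain a run of $O^{m_h}(h)\cap W_i$ that follows $q_i$.

Together with Lemma 3.2(a), this shows that $q_i$ is $m$-optimal everywhere for all $m\le n$. ∎

### 3.2 Equilibria in which losers follow a default

**Lemma 3.4.** *Give every history a nonempty set of available moves, and let $d$ be a profile of available moves. The game restricted to available moves has an SPE $\beta$ with the following property: a player who loses at $h$ under $\beta$ deviates from $d$ only finitely often on $\mathrm{Out}_h(\beta)$.*

*Proof.* Order the players. The *culprit* of a run is the least player, if there is one, who loses on it and deviates from $d$ infinitely often. Let $W_i'$ consist of $W_i$ and of the runs that have a culprit other than $i$. This set is Borel, and it contains no run whose culprit is $i$.

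Let $f$ be a partial selection of available moves. An *$f$-run* uses available moves and obeys $f$ where $f$ is defined. Let $C_i$ be the set of histories from which all $f$-runs are in $W_i'$. By Zorn's lemma, choose $f$ maximal such that, for every $i$, each history of $i$ in the domain of $f$ lies in $C_i$.

Suppose $i$ has a strategy that forces $W_i'$ among the $f$-runs from $h$. We may add to $f$ its moves at the histories it permits from $h$. By maximality this adds nothing, so $h\in C_i$. By determinacy, from every $h\notin C_i$ the other players therefore have a joint strategy obeying $f$ that keeps all $f$-runs out of $W_i'$. Call it a *punishment* of $i$.

The *standard* move at $h$ is $f(h)$ if this is defined, and $d(h)$ otherwise. The profile $\beta$ has a mode, which is initially neutral. In neutral mode everybody makes standard moves. When $i$ is being punished, $i$ makes standard moves and the others follow the punishment.

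The mode is kept after a move prescribed by $\beta$, and after any available move of the punished player. After any other move $(h,g)$, made by $j$ say, a punishment of $j$ starts if $g\notin C_j$, and otherwise the mode becomes neutral. During a punishment of $i$ the history stays outside $C_i$. So $f$ never restricts $i$ there, and the punishment remains valid.

An outcome of $\beta$ is an $f$-run played in one mode, and it has no culprit. Indeed, a player $i$ who makes standard moves either follows $d$ throughout or visits $C_i$, so he is not the culprit. If $i$ is being punished, the run is outside $W_i'$, so nobody else is the culprit either. This proves the property concerning $d$.

Now let $j$ lose at $h$, and let $\rho$ be a run of available moves from $h$ that follows $\beta_{-j}$, with first deviation $(g,g')$. The run $\mathrm{Out}_g(\beta)$ has no culprit, so it is outside $W_j'$. Hence $g\notin C_j$, and $f(g)$ is undefined. Then $g'\notin C_j$, since otherwise $j$ could force $W_j'$ from $g$. So $j$ is punished from $g'$ on, and $\rho\notin W_j$. ∎

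### 3.3 A base profile

For the rest of the section, fix a countable $\alpha\ge1$ and $p\in\Sigma^\alpha$.

A *prospect* of player $k$ is a pair $c=(k,m)$ with $m<\alpha$. Put
$$R_c(h)=O^m(h)\cap W_k,\qquad \Lambda(h)=\{c: R_c(h)\neq\emptyset\}.$$
A *$c$-path* from $h$ is a run of $R_c(h)$ or a finite initial part of one. A finite $c$-path followed by a $c$-path is again a $c$-path.

A move $(h,g)$ of player $i$ is *allowed* if $g=p(h)$, or if $h$ is not secure for $i$ and $g$ is $\alpha$-reachable from $h$. Strategies that use only allowed moves are anchored. An allowed move $(h,g)$ has two further properties.

- **(A1)** $\Lambda(g)\subseteq\Lambda(h)$, and the move is a $c$-path for every $c\in\Lambda(g)$.
- **(A2)** Every prospect of the owner of $h$ that is in $\Lambda(h)$ is in $\Lambda(g)$.

The first holds because $g$ is $\alpha$-reachable from $h$. The second is (hope) for a strategy in $S_i^\alpha(h)$ that makes the move.

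Let $\beta$ be a profile of allowed moves. A deviation $(h,g)$ from $\beta$ is *free* if it is not allowed, or if the owner of $h$ wins at $h$ under $\beta$. A *witness* for $c=(k,m)$ at $h$ is a $c$-path from $h$ that follows $\beta_k$ and has one of three forms:

- it is infinite and has no free move;
- it has no free move and ends at a history where $k$ wins under $\beta$;
- it ends with its first free move.

By (A1), witnesses *propagate backwards*: if an allowed move $(h,g)$ follows $\beta_k$ and $c$ has a witness at $g$, then $c$ has one at $h$.

**Proposition 3.5.** *Some profile $\beta$ of allowed moves satisfies the following at every history $h$.*

- **(B1)** *If $j$ loses at $h$ under $\beta$, no run of $O^\alpha(h)\cap W_j$ consists of allowed moves and follows $\beta_{-j}$.*
- **(B2)** *Every $c\in\Lambda(h)$ has a witness at $h$.*

*Proof.* A set $\Lambda(h)$ is determined by one ordinal per player, so strict inclusion between these sets is well-founded. We proceed by induction along it. Fix $\Lambda$ and let $X=\{h:\Lambda(h)=\Lambda\}$. Assume that $\beta$ is defined, and satisfies (B1) and (B2), wherever $\Lambda(h)\subsetneq\Lambda$. If $\Lambda=\emptyset$, apply Lemma 3.4 to the allowed moves, with $d=p$. So assume $\Lambda\neq\emptyset$.

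An *exit* is an allowed move $(h,g)$ with $h\in X$ and $g\notin X$. It is *winning* if the owner of $h$ wins at $g$ under $\beta$. A history of $X$ is *terminal* if it has a winning exit or if all its allowed moves are exits. An *inner* move is an allowed move from a non-terminal history of $X$ to a history of $X$. An inner path is a path of inner moves. A *fork* is a history with at least two inner moves.

*Step 1: targets.* Let $c=(k,m)\in\Lambda$ and $g\in X$. A run of $R_c(g)$ *drops out* if it follows a finite inner path to a non-terminal history of $k$ and then makes a move that is not inner. Call $g$ a *$c$-target* if it is terminal or satisfies one of the following.

- **(T1)** $g$ does not belong to $k$, and some run of $R_c(g)$ begins with a move that is not inner.
- **(T2)** Some run of $R_c(g)$ is an inner path without forks of $k$.
- **(T3)** $g$ belongs to $k$, it has an exit, and all runs of $R_c(g)$ drop out.

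We claim that from every $h\in X$ there is either a finite inner path to a $c$-target, or an infinite inner path in $W_k$ with infinitely many forks of $k$.

Suppose that some run of $R_c(h)$ does not drop out, and take its longest initial inner path. If this path is finite, its end is terminal or satisfies (T1). If it is infinite, it either has infinitely many forks of $k$ or contains a history satisfying (T2).

Suppose instead that all runs of $R_c(h)$ drop out. Take one that follows $p_k$. It drops out at some $g$ by the move $(g,p(g))$, which is allowed and is therefore an exit. All runs of $R_c(g)$ drop out too, so $g$ satisfies (T3). This proves the claim.

*Step 2: definition of $\beta$ on $X$.* Let $c_0,c_1,\dots$ list $\Lambda$, each element infinitely often. We partition $X$ into inner paths called *segments*, each with an index.

A segment of index $t$ that starts at $h$ is a path given by the claim for $h$ and $c_t$. Every history of $X$ that is not the end of an inner move starts a segment of index $0$. Every inner move that leaves a segment of index $t$ leads to the start of a new segment. The new index is $t+1$ if the move is made from the last history of the old segment, and $t$ otherwise.

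The last history of a segment of index $t$ is a *stop* if it satisfies (T3) for $c_t$. Stops are not terminal. We declare the following moves available:

- at a terminal history or a stop, one exit, chosen winning if possible;
- at the other histories of $X$, all inner moves;
- where $\Lambda(h)\subsetneq\Lambda$, the move of $\beta$.

The remaining histories cannot be reached from $X$ by these moves and play no role. Let $d$ move along the segments, and make any available move elsewhere. Lemma 3.4 now defines $\beta$ on $X$.

*Step 3: proof of (B1).* Let $j$ lose at $h\in X$, and suppose that a run $\rho$ violates (B1). By the induction hypothesis, $\rho$ cannot take an exit to a history where $j$ loses. By Lemma 3.4, $\rho$ makes an unavailable move, and $j$ loses at all its histories up to the source $g$ of the first such move. So $g\in X$.

The history $g$ belongs to $j$, and it has no winning exit because $j$ loses there. So the unavailable move is not an exit, and $g$ must be a stop. By (T3), and since $\rho\in O^\alpha(g)\cap W_j$, the run drops out. It thus takes an exit from a non-terminal history of $j$. This exit is not winning, a contradiction.

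*Step 4: proof of (B2).* Fix $c=(k,m)\in\Lambda$. There is a witness for $c$ at $g\in X$ in each of the following cases.

- *$g$ belongs to $k$ and $\beta$ takes an exit there.* Use (A2), the induction hypothesis and propagation.
- *$g$ satisfies (T1).* If the move in (T1) is an exit, use the induction hypothesis and propagation. Otherwise it is not allowed, or it stays in $X$ from a history with a winning exit. In both cases it is free.
- *$g$ satisfies (T2).* If the run in (T2) meets a stop of $k$, use the first case and propagation. Otherwise it follows $\beta_k$. Cut it after its first free move, if it has one.

These cases cover all terminal histories, all stops of $k$, and the last history of every segment of index $t$ with $c_t=c$.

Suppose that $c$ has no witness at $h\in X$. Build a path $\pi$ from $h$ that takes an inner move at each stop and follows $\beta$ elsewhere. By propagation and induction along $\pi$, none of its histories has a witness, so none is terminal or a stop of $k$. Thus $\pi$ is an infinite inner path.

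The segment index along $\pi$ increases by one after each last history of a segment, and is otherwise unchanged. It cannot pass a value $t$ with $c_t=c$. So from some history $g$ on, $\pi$ meets no last history, and hence no stop. Therefore $\pi=\mathrm{Out}_g(\beta)$.

No player $j$ with $\pi\in W_j$ owns a fork of $\pi$ after $g$. For $j=k$, the path of length zero at that fork would be a witness. For $j\ne k$, an inner move not chosen by $\beta$ would be free, and so would be a witness. Hence the winners of $\pi$ follow $d$ after $g$. By Lemma 3.4, the losers eventually follow $d$ too. So $\pi$ eventually runs along one infinite segment. But an infinite segment contains infinitely many forks of a player who wins on it. This contradiction proves (B2). ∎

### 3.4 Repairing the profile along one run

Fix $\beta$ as in Proposition 3.5.

**Lemma 3.6.** *Let $\pi$ be a run from $g_0$, with histories $g_0,g_1,\dots$, and let $e$ be a profile of allowed moves. One can change $\beta$ at the histories $g_t$ to obtain a profile $\sigma$ of allowed moves with the following property. If the owner of $g_t$ loses at $g_t$ under $\sigma$, then $\sigma(g_t)=e(g_t)$, and he loses under $\sigma$ after every allowed move from $g_t$.*

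*Proof.* Call a time $t$ *forced* if $(g_t,g_{t+1})$ is not allowed, or if the owner of $g_t$ has an allowed move off $\pi$ after which he wins under $\beta$. Call $t$ *optional* if it is not forced and $e(g_t)\ne g_{t+1}$. At a forced or optional time, let $x_t$ be the end of such a winning move if there is one, and $e(g_t)$ otherwise.

We let $\sigma$ move to $x_t$ at the times of a set $A$, and along $\pi$ at other times. The conclusion follows if $A$ consists of all forced times and some optional times, and satisfies the following condition.

> $(*)$ An optional time $t$ is in $A$ exactly when its owner loses by moving to $g_{t+1}$. The outcome of that move is $\mathrm{Out}_{x_u}(\beta)$, where $u$ is the least element of $A$ above $t$, or $\pi$ if there is no such $u$.

If finitely many times are forced or optional, backward induction gives $A$. Otherwise, for each such time $T$, backward induction gives a set $A_T$ with greatest element $T$ that meets the requirements below $T$. Let $A$ be a cluster point of these sets in $\{0,1\}^{\mathbb N}$. If $A$ is infinite, each instance of $(*)$ depends on finitely many times, and so holds for $A$.

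It remains to show that $A$ is infinite. This is clear if infinitely many times are forced. Otherwise, let $J$ be the set of players who own infinitely many optional times. Take a finite interval $I$ containing an optional time of every member of $J$, and lying above all forced times and all optional times of other players. Let $T>\max I$, and let $u$ be the least element of $A_T$ above $I$. Its owner $j\in J$ loses at $x_u$, because $u$ is not forced. If $A_T$ missed $I$, then $(*)$ would put the optional time of $j$ in $I$ into $A_T$. So every such $A_T$ meets $I$, and hence $A$ does. There are infinitely many disjoint choices of $I$. ∎

### 3.5 Construction of the equilibrium

*Proof of Theorem 3.1.* By Lemma 3.3, and since $\Sigma^1\subseteq\Sigma^0$, it suffices to treat a countable $\alpha\geq1$ with $p\in\Sigma^\alpha$.

List all prospects as $c_0,c_1,\dots$, each infinitely often. We give every history a counter, and declare it either *ordinary* or part of a *spine*. Histories of length one are ordinary, with counter $0$.

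- From an ordinary history, a move that is not free leads to an ordinary history with the same counter.
- From an ordinary history with counter $t$, a free move leads to a history $g$ that starts a spine with counter $t+1$. Write $c_{t+1}=(k,m)$. If $c_{t+1}\in\Lambda(g)$, the spine is a run of $R_{c_{t+1}}(g)$ that follows $p_k$. Otherwise it is any run from $g$.
- A move off a spine leads to an ordinary history with the counter of that spine.

At ordinary histories let $\sigma=\beta$. The moves of $\beta$ are not free, so $\sigma$ and $\beta$ have the same outcomes from ordinary histories.

On a spine $\pi$, define $\sigma$ by Lemma 3.6, with the following choice of $e$. At a history $g$ of player $j$ on $\pi$, let $e$ move along $\pi$ if
$$\pi\in O^\alpha(g)\cap W_j\ \text{ and all moves of $\pi$ from $g$ on are allowed.}\tag{1}$$
Otherwise let $e(g)=p(g)$. If (1) holds at $g$, it holds at all later histories of $j$ on $\pi$.

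*The profile $\sigma$ is in $\Sigma^\alpha$.* Its strategies are anchored, so they satisfy (win). By transfinite induction, it suffices to assume $\sigma\in\Sigma^m$, with $m<\alpha$, and to prove (hope) at round $m$. Fix $c=(k,m)$. Call $h$ *bad* if $c\in\Lambda(h)$ but no run of $R_c(h)$ follows $\sigma_k$. Player $k$ loses at bad histories, because $\sigma\in\Sigma^m$. A finite $c$-path that starts at a bad history and follows $\sigma_k$ ends at a bad history.

Let $h$ be bad and ordinary. Its witness from (B2) follows $\sigma_k$ and cannot have either of the first two forms. So it leads to a bad history that starts a spine, and the counter increases by one.

Next, let $g$ be a bad history of $k$ on a spine $\pi$. Lemma 3.6 gives $\sigma(g)=e(g)$. If (1) held at $g$, then by induction all later histories of $\pi$ would be bad, and $\pi\in R_c(g)$ would follow $\sigma_k$. This is impossible, so $\sigma(g)=p(g)$.

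Now let $h$ be any bad history on $\pi$. A run of $R_c(h)$ that follows $p_k$ exists. By the previous paragraph, every such run follows $\sigma_k$ up to and including its first move off $\pi$. So it differs from $\pi$, and it leads to a bad ordinary history with the same counter. In particular, a spine chosen for $c$ cannot start at a bad history.

If a bad history existed, alternating these two steps would give bad starts of spines with all sufficiently large counters. One of these spines is chosen for $c$, a contradiction.

*The profile $\sigma$ is an SPE.* Suppose that $j$ loses at $h$, and that a run $\rho\in W_j$ from $h$ follows $\sigma_{-j}$. If $j$ wins under $\sigma$ at some history of $\rho$, replace $\rho$ by the outcome from the first such history. Now $j$ deviates on $\rho$ only at histories where he loses. These are not secure for him, since $\sigma\in\Sigma^\alpha$. So $\rho$ follows an anchored strategy of $j$, and Lemma 3.2(b) gives $\rho\in O^\alpha(h)$. It follows that all moves of $\rho$ are allowed.

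Suppose $\rho$ meets an ordinary history at which $j$ loses. From there on it makes no free move, so it stays ordinary and follows $\beta_{-j}$. This contradicts (B1).

Hence $h$ lies on a spine $\pi$. Whenever $j$ loses at a history of $\rho$ on $\pi$, he also loses at the next history of $\rho$. This is Lemma 3.6 if the move is his, and is clear otherwise. So $\rho$ never leaves the spine, and $\rho=\pi$. Then (1) holds at all histories of $j$ on $\rho$, and he loses at all of them. By Lemma 3.6, $\rho$ follows $\sigma_j$. Thus $\rho=\mathrm{Out}_h(\sigma)$, a contradiction. ∎

## 4 Prefix-independent objectives on finite graphs

This section proves three results.

**Theorem 4.1.** *Every finite game whose objectives are all prefix-independent and Borel, or all $\omega$-regular, has an admissible equilibrium. In the $\omega$-regular case, one with finite memory can be computed.*

**Theorem 4.2.** *For finite games with Muller objectives, the equilibrium versions of the winning coalition and model-checking problems are PSPACE-complete.*

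**Theorem 4.3.** *For finite games with Büchi objectives, the winning coalition problem (without the equilibrium requirement) is in P.*

Assume that $V$ is finite and the objectives are prefix-independent. Subgames with the same last state are then isomorphic, so values depend only on that state.

### 4.1 Outcomes and the number of rounds

Let $E^n$ be the set of edges $(s,s')$ that begin a run of $O^n(s)$. By Lemma 2.1, $\mathrm{Val}^n_i=-1$ persists along these edges, and $\mathrm{Val}^n_i=1$ persists along those of players other than $i$.

A *help state* of $i$ at round $n$ is a state of another player that has $\mathrm{Val}^n_i=0$ and has two $E^n$-successors with $\mathrm{Val}^n_i\ge0$. Let $K_i^n$ consist of these states and of the states with $\mathrm{Val}^n_i=-1$.

**Lemma 4.4** (after [5]). *A run $\rho\in O^n(s)$ is in $O^{n+1}(s)$ if and only if, for every $i$:*

(i) *no move of $i$ on $\rho$ lowers $\mathrm{Val}_i^n$;*

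(ii) *$\rho\in W_i$, or $\rho$ visits $K_i^n$ infinitely often.*

*Moreover, suppose $\mathrm{Out}_s(\sigma)=\rho\in O^n(s)$, and $\sigma\in S^n(g)$ for all histories $g$ that start in $s$ and are not on $\rho$. Then $\sigma\in S^n(h)$ for all histories $h$ of $\rho$.*

*Proof.* Let $\rho$ follow $\sigma_i\in S_i^{n+1}(s)$. Optimality gives (i). If $\rho\notin W_i$, value $1$ does not occur on $\rho$. If value $-1$ occurs, it persists. Otherwise, from each history of $\rho$, (hope) gives a run that leaves $\rho$, necessarily at a help state. This proves (ii).

For the remaining statements it suffices to prove the following, for every $m$. If $\rho\in O^m(s)$ satisfies (i) and (ii) at round $m$, and follows a strategy $\sigma_i$ that is $m$-optimal off $\rho$, then $\sigma_i$ is $m$-optimal at each history $h$ of $\rho$. For the converse implication, apply this to the profile that plays along $\rho$ and agrees with a member of $\Sigma^{n+1}$ elsewhere.

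If $h$ has value $1$, so do all later histories of $\rho$, and (ii) gives $\rho\in W_i$. Any other run of $O^m(h)$ following $\sigma_i$ leaves $\rho$ by another player's move. It enters a history of value $1$, and so is winning.

If $h$ has value $0$, then either $\rho\in W_i$, or from $h$ on some other player has an $E^m$-move off $\rho$ to a history of nonnegative value. Such a move exists at a help state, or at the last history before the value becomes $-1$. In both cases (hope) holds. ∎

Thus $E^n$ consists of the edges that satisfy (i) at all rounds below $n$. The set $O^n(s)$ consists of the runs from $s$ in $(V,E^n)$ that satisfy (ii) at these rounds.

Values $1$ and $-1$ persist from round $n$ to round $n+1$; for value $1$, any member of $\Sigma_i^{n+1}$ certifies it. So the values change in at most $|P||V|$ rounds. If they agree at rounds $n,\dots,n+3$, we get in turn $E^{n+2}=E^{n+1}$, $K_i^{n+2}=K_i^{n+1}$, $O^{n+3}=O^{n+2}$ and $S^{n+4}=S^{n+3}$. The elimination is therefore stable from round $N=3|P||V|+3$ on.

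*Proof of Theorem 4.1.* For prefix-independent objectives, apply Theorem 3.1 with $n=N$. A product with deterministic parity automata makes $\omega$-regular objectives prefix-independent.

In the $\omega$-regular case, "$\sigma$ is an SPE in $\Sigma^N$" can be written in monadic second-order logic over the tree of histories, by unfolding the definitions $N$ times. By Rabin's basis theorem [14], a satisfiable formula of this logic has a regular solution, which can be computed. A regular solution is a finite-memory profile. ∎

### 4.2 Computing values, and Büchi objectives

The next lemma replaces the nested objectives of [5] by a condition on the current round alone. It is the non-conflicting condition that Majumdar, Piterman and Schmuck studied for GR(1) synthesis [12].

**Lemma 4.5.** *$\mathrm{Val}_i^n(s)=1$ if and only if $i$ has a strategy $\tau$ in $(V,E^n)$ such that:*

(a) *every run of $O^n(s)$ that follows $\tau$ is in $W_i$;*

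(b) *every finite $E^n$-path from $s$ that follows $\tau$ extends to a run of $O^n(s)$ that follows $\tau$.*

*Proof.* A strategy certifying value $1$ has these properties, by Lemma 2.1(b).

Conversely, take $p\in\Sigma^n$ and $\alpha=n$. Let $\sigma_i$ play $\tau$ from $s$ until the history is secure or has used an edge outside $E^n$, and play $p_i$ everywhere else. It is anchored. Every run of $O^n(s)$ that follows it is winning, by (a) or by (win) for $p_i$.

From each history $g$ of the first phase, some run of $O^n(g)$ follows $\sigma_i$: take the run given by (b), and switch to $p$ if it meets a secure history. This run is winning, so (hope) holds at $g$ for all rounds below $n$. After the first phase, $\sigma_i$ is $p_i$. Hence $\sigma_i\in S_i^n(s)$, and it certifies value $1$. ∎

We express the two conditions as a zero-sum game on $(V,E^n)$, by a device used in [4, 8]. Before each move of another player, $i$ suggests an edge. He wins if the run is in $O^n(s)\cap W_i$, or if it is outside $O^n(s)$ and infinitely many suggestions were ignored.

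A winning strategy in this game satisfies (a), and accepting its suggestions gives (b). Conversely, given $\tau$, player $i$ wins by suggesting a run from (b) and choosing a new one whenever a suggestion is ignored.

Value $-1$ is an emptiness test. For Muller objectives, all values up to round $N$ can therefore be computed in polynomial space, as was shown in [5].

*Proof of Theorem 4.3.* Condition (ii) is now the Büchi condition $F_i\cup K_i^n$. So $O^n(s)$ is given by $n|P|$ Büchi conditions, which a cyclic counter merges into one. The game above then has polynomial size, and its objective is a fixed Boolean combination of three Büchi conditions. Such games are solvable in polynomial time [19]. Emptiness of $O^n(s)\cap W_i$ is also polynomial, so all $N$ rounds take polynomial time.

Finally, delete from $(V,E^N)$ the sets $F_i$ with $i\in P_-$. The answer is positive exactly when some remaining strongly connected component contains a cycle, is reachable from $s$ in $(V,E^N)$, and meets every $F_i\cup K_i^m$ with $m<N$ and every $F_i$ with $i\in P_+$. ∎

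### 4.3 Algorithm for Muller objectives

Take $\alpha=N$. Call $(s,j)$ *punishable* if $j$ loses at $s$ under some admissible equilibrium.

**Lemma 4.6.** *A run $\rho$ from $s$ is the outcome of an admissible equilibrium if and only if $\rho\in O^N(s)$ and the following holds: whenever $\rho\notin W_j$ and $u'$ is a successor of a state of $j$ on $\rho$, the pair $(u',j)$ is punishable.*

*Proof.* For necessity, an admissible equilibrium induces one in each subgame, and a player who loses at his own history loses after each move from it.

For sufficiency, play along $\rho$. After a deviation by a loser, switch to an admissible equilibrium in which he loses. After a deviation by a winner, and from other initial states, use any admissible equilibrium; one exists by Theorem 4.1. The result is an SPE, and it is in $\Sigma^N$ by Lemma 4.4. ∎

We decide punishability by a game between Prover and Challenger, in the style of [6]. Here Prover must exhibit runs for (hope) as well as outcomes.

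Given a profile, *colour* each move by its edge and by one of three marks: no deviation, deviation by a player who wins at the source, or deviation by a player who loses there. A coloured run is *faulty* if, for some $j$, it has a suffix of one of two kinds:

- it is in $W_j$ and has infinitely many deviations, all made by $j$ where he loses;
- for some $m<N$, it is in $O^m\setminus W_j$, all its states have $\mathrm{Val}^m_j=1$, and $j$ does not deviate on it.

Once the values are known, faultiness is a polynomial-time property of the set of recurring colours. A profile $\sigma$ is an admissible equilibrium exactly when the following hold.

- **(E1)** It uses only edges of $E^N$, and a player who loses at his own history loses after every move from it.
- **(E2)** No run is faulty.
- **(E3)** For all $h$ and $c=(k,m)\in\Lambda(h)$, some run of $R_c(h)$ follows $\sigma_k$.

Indeed, under (E1) a player who loses at $h$ loses at every history he can reach by deviating alone. A profitable deviation is then a faulty run of the first kind. Also under (E1), a run of $O^m$ that starts at value $1$ and follows $\sigma_j$ stays at value $1$. So violations of (win) are the faulty runs of the second kind. Finally, (E3) is (hope).

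A *comb* at $s$ consists of a run from $s$, its *shaft*, and of runs that branch off the shaft, its *teeth*. At most one tooth branches off at each history. The comb prescribes the move into the tooth where one branches off, and the move along the current run elsewhere. It thus determines the outcome from each of its histories, and the colours of all moves from them. A *door* is a move from a history of the comb to one outside it.

The positions of the game are triples $(s,z,c)$, where $z\in P\cup\{\bot\}$ and $c$ is a prospect. Prover proposes a comb at $s$ that is *legal* in the following sense.

- **(L1)** The prescribed edges are in $E^N$. A loser who deviates along the shaft still loses after that move. If $z\ne\bot$, then $z$ loses at $s$.
- **(L2)** No run of the comb is faulty.
- **(L3)** For each history $h$ of the comb and each $c'=(k,m)\in\Lambda(h)$, some $c'$-path from $h$ without deviations by $k$ is a run of the comb or ends with a door.
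- **(L4)** If $c=(k,m)\in\Lambda(s)$, the shaft is in $R_c(s)$ and has no deviation by $k$.

Challenger picks a door $(h,g)$. The next position consists of the last state of $g$, the owner of $h$ if he loses at $h$ (otherwise $\bot$), and the next prospect in a fixed cyclic order. Whoever cannot move loses. Prover wins an infinite play if the concatenation of the chosen paths is not faulty.

**Lemma 4.7.** *For any prospect $c$, the pair $(s,j)$ is punishable if and only if Prover wins from $(s,j,c)$.*

*Proof.* Let $\sigma$ be an admissible equilibrium under which $j$ loses at $s$. At each position Prover chooses the shaft by (E3), or arbitrarily if (L4) is vacuous. Wherever $\sigma$ leaves the shaft, the outcome of $\sigma$ is a tooth. These combs prescribe $\sigma$, so by (E1)–(E3) they are legal and Prover wins.

Conversely, the combs of a winning strategy partition the histories that start in $s$, and define a profile on them. Condition (E1) follows from (L1) and the choice of $z$. A run either ends in one comb or passes through infinitely many doors, which gives (E2). For (E3) and a prospect $c'$, apply (L3) repeatedly. This yields either the required run or a $c'$-path to a position with prospect $c'$, where (L4) applies. From other initial states use any admissible equilibrium. ∎

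**Lemma 4.8.** *Prover's winning positions can be computed in polynomial space.*

*Proof.* There are polynomially many positions and colours. Summarize a door by a pair $(Y,q)$, where $Y$ is the set of colours on the path from the root of the comb through the door, and $q$ is the next position. For a polynomial-time predicate $\Gamma$ on such pairs, let $\mathrm{Pre}(\Gamma)$ be the set of positions that have a legal comb whose doors all satisfy $\Gamma$.

*Computing $\mathrm{Pre}(\Gamma)$.* Annotate each history of a comb with its last state, the prescribed edge, the colours seen so far, and the set of players who win there. Annotations have polynomial size.

A tooth is a sequence of annotations. Guess its set of recurring colours, which decides (L2) and determines who wins on it. Condition (L1) and the condition $\Gamma$ on doors concern consecutive annotations. Condition (L3) for $c'=(k,m)$ says that wherever $c'\in\Lambda$, we have
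$$(\mathit{ok}\ \mathsf U\ \mathit{out})\ \lor\ (\mathsf G\,\mathit{ok}\land b).$$
Here *ok* says that the next move is in $E^m$ and is not a deviation by $k$. The proposition *out* says that some move with these two properties leaves the current run for a state where $c'\in\Lambda$. The constant $b$ says that the recurring states satisfy $W_k$ and the conditions (ii) of all rounds below $m$.

The existence of a suitable tooth from a given annotation is thus the existence of a path satisfying an LTL formula of polynomial size, in a graph whose vertices have polynomial size. An on-the-fly lasso search decides this in polynomial space [16, 18].

The shaft is found in the same way, with (L4) added and with the existence of a tooth as an atomic test. On the shaft, the winners at a history are those of its tooth if it has one, and those of the next history otherwise. They are those of the shaft itself if no tooth follows. Entering a tooth counts as *out*, since (L3) on the tooth then takes over.

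*Solving the game.* We use Zielonka's recursion on colours [19]. For a set $D$ of colours, consider the variant of the game that stops at the first door with $Y\not\subseteq D$, and that Prover then wins exactly if $\Gamma(Y,q)$ holds. Let $\mathrm{Sol}(D,\Gamma)$ be Prover's winning set in it. The original game is the case where $D$ contains all colours, and $\mathrm{Sol}(\emptyset,\Gamma)=\mathrm{Pre}(\Gamma)$.

For $D\ne\emptyset$ and a set $Z$ of positions, let $\Gamma_Z(Y,q)$ mean $q\in Z$ if $Y\subseteq D$, and $\Gamma(Y,q)$ otherwise. Then
$$\mathrm{Sol}(D,\Gamma)=\begin{cases}\nu Z.\ \bigcap_{a\in D}\mathrm{Sol}(D\setminus\{a\},\Gamma_Z)&\text{if $D$ is not faulty as a set of recurring colours,}\\[2pt] \mu Z.\ \bigcup_{a\in D}\mathrm{Sol}(D\setminus\{a\},\Gamma_Z)&\text{otherwise,}\end{cases}$$
where $\nu$ and $\mu$ denote greatest and least fixed points.

In the first case, Prover wins from the fixed point by playing the smaller variants for the colours $a\in D$ in cyclic order. In an infinite play, either one of these variants lasts forever, or exactly the colours of $D$ recur. Conversely, a winning strategy keeps the play in $\mathrm{Sol}(D,\Gamma)$, so this set is contained in the greatest fixed point. The second case is the same argument for Challenger, by determinacy.

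The depth of the recursion is the number of colours. Each level stores polynomially many bits, and the current predicate can be evaluated from the stack in polynomial time. ∎

*Proof of Theorem 4.2.* Compute the values and the punishable pairs. Guess the set of recurring states of an outcome. This fixes its winners and decides the conditions (ii). By Lemma 4.6, it remains to find a run in $(V,E^N)$ that has this recurring set and avoids a known set of states. For model checking, the run must also violate the given formula. This takes polynomial space [16].

In a two-player zero-sum Muller game an admissible equilibrium exists, and player 1 wins in it exactly when he has a winning strategy. So the coalition problem is PSPACE-hard [10]. With a single player who wins every run, all runs are outcomes of admissible equilibria. So the model-checking problem contains LTL model checking, which is PSPACE-hard [16]. ∎

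## 5 Example: three payoffs

Theorem 3.1 does not extend to three payoff levels. We take the game of [3, Example 9] and give its second player a preference.

Player 1 can stop, which pays him $1$, or make a request. Player 2 can grant the request, which ends the game and pays player 1 the amount $2$, or refuse it and return the turn. Endless play pays player 1 nothing. Player 2 receives $0$ if she grants a request, and $1$ otherwise.

Stopping after $n$ refusals is dominated by stopping after $n+1$. So an admissible strategy of player 1 never stops. A strategy of player 2 that grants some request is dominated by always refusing. Every admissible profile therefore yields endless play, and player 1 gains by stopping at once. The game has an SPE, in which player 1 always stops and player 2 always refuses, but it has no Nash equilibrium in admissible strategies.

## 6 Conclusion

In turn-based win/lose games with Borel objectives, a countable elimination process cannot remove all subgame-perfect equilibria while some profile still survives in every subgame. For finite $\omega$-regular games, the two solution concepts therefore have a common refinement that is never empty. For Muller objectives, its decision problems have the same complexity as those of admissibility alone.

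The finite-memory equilibria of Theorem 4.1 come from a general logical argument, and we do not know how much memory they need. The exact complexity of the equilibrium problems for Büchi and parity objectives also remains open.
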